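\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\bm}{\boldsymbol}
\def\tr{\mathrm{tr}}
\def\sgn{\mathrm{sgn}}
\def\R{{\bf R}}
\def\I{{\bf I}}
\def\X{{\bf X}}
\def\Y{{\bf Y}}
\def\V{{\bf V}}
\def\W{{\bf W}}
\def\s{{\bf s}}
\def\q{{\bf q}}
\def\x{{\bf x}}
\def\bth{{\bm\theta}}
\def\bxi{{\bm\xi}}
\def\bmu{{\bm\mu}}
\def\bD{{\bm\Delta}}
\def\bG{{\bm\Gamma}}
\def\Fz{\mathcal{F}_0}
\def\Fo{\mathcal{F}_{\rm odd}}
\def\cd{\mathop{\rightarrow}\limits^{d}}

\begin{document}
\title{\bf High-Dimensional Location Tests under Monotone Changes of Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spatial-sign test of Feng and Sun does not depend on the units of the variables. We determine the cost of extending this invariance to nonlinear increasing changes of scale. Let $s$ be the limiting normalized radius of the elliptical distribution, with $E(s^{-2})<\infty$. Odd changes of scale cost nothing: a componentwise signed-rank test reaches the efficiency $E(s^{-2})$ of the inverse norm sign test. For changes of scale that only fix the origin, the best efficiency is
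$\min_{h(0)=1}E\{h'(sZ)^2+s^{-2}h(sZ)^2\}$, where $Z$ is standard normal. We evaluate it in closed form for $t$ distributions. The tests have finite-sample level. Their power is obtained for dimension at least of the order of the sample size, under trace conditions, a logarithmic radial moment, and local alternatives with uniformly small coordinates. The matching bounds are proved for normal scale mixtures with identity correlation, so the constants are the best that hold uniformly over correlation matrices.
\end{abstract}

\section{Introduction}
Let $\X_1,\ldots,\X_n$ be independent $p$-variate observations with
\begin{align}\label{model}
X_{ij}=f_j(Y_{ij}),\qquad \Y_i=\bth+s_i\sqrt p\,\R^{1/2}{\bf u}_i .
\end{align}
Here $\R$ is a correlation matrix, ${\bf u}_i$ is uniform on the unit sphere, the radius $s_i>0$ is independent of ${\bf u}_i$ with law $Q_n$, and the $f_j$ are unknown increasing functions with $f_j(0)=0$. The hypotheses are
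\begin{align*}
H_0:\bth={\bf 0}\quad\text{versus}\quad H_1:\bth\neq{\bf 0},
\end{align*}
so $H_0$ says that every marginal median is zero.

Linear $f_j$ give the elliptical model with unknown units. Put $\eta_n=n\|\bth\|^2/\sqrt{2\tr(\R^2)}$. Say that a test has efficiency $e$ if its power tends to $\Phi(-z_\alpha+e\eta)$ when $\eta_n\to\eta$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. Let $s$ have the limiting law of the radius. The test of Park and Ayyala (2013), abbreviated PA, has efficiency $1/E(s^2)$. The spatial-sign (SS) test of Feng and Sun (2016) has efficiency $E^2(s^{-1})$. The inverse norm sign test (INST) of Feng (2015) and Feng, Liu and Ma (2021) reaches $E(s^{-2})$, the maximum over weighted sign tests; see Feng (2026) for a recent account.

Feng and Sun argue for scalar invariance on the ground that different variables are measured on unrelated scales, and they show how much a test without it can lose. But two scales for the same quantity need not be proportional. This leads to two larger groups, acting separately on each variable. The group $\Fz$ consists of all increasing bijections of $\mathbb R$ that fix $0$, and $\Fo$ consists of its odd members. None of the three tests is invariant under either group. The componentwise Wilcoxon statistics of Ouyang et al.\ (2022) and Zhang and Feng (2024) are $\Fo$-invariant. However, they score each variable separately, and the efficacy of such a score is at most the marginal Fisher information, which is below $E(s^{-2})$ unless $s$ is constant. Under $\Fz$ the classical choice is the sign of each entry, with efficacy $(2/\pi)E^2(s^{-1})$.

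We find how far the invariance of the SS test can be enlarged, and at what cost. Under $\Fo$ the full efficiency $E(s^{-2})$ is attainable. Under $\Fz$ the best efficiency is
\begin{align}\label{kappa}
\kappa=\min_{h(0)=1}J(h),\qquad J(h)=E\{h'(sZ)^2+s^{-2}h(sZ)^2\},
\end{align}
where $Z\sim N(0,1)$ is independent of $s$ and $h$ is locally absolutely continuous. The ratio $\kappa/E(s^{-2})$ lies in $[2/\pi,1)$, and both endpoints are sharp. Attainment is proved under Conditions (C1)--(C3) below, which require $n=O(p)$ and $\max_j|\theta_j|\to0$ but put no upper limit on $p$. The impossibility result is proved for normal scale mixtures with $\R=\I_p$. Thus ``best'' means best among constants valid for all admissible $\R$.

Several ingredients are classical. Model (\ref{model}) is meta-elliptical (Fang, Fang and Kotz 2002). Conditioning a score on ranks goes back to Hoeffding; see H\'ajek and \v Sid\'ak (1967). Its link with semiparametric efficiency is developed by Hallin and Werker (2003) and, for signs and ranks, by Hallin, Vermandele and Werker (2008). The closest precedent for our information calculation is Bickel and Ritov (1997), on ranks in transformation models with observed covariates. Sturm--Liouville equations describe efficient scores for bivariate copulas (Klaassen and Wellner 1997), and dependence is known to help in estimating margins (Chen, Fan and Tsyrennikov 2006). Those results concern a fixed dimension. Here the part of the covariate is played by the unobserved radius, which ranks reveal because $p$ diverges. Proofs are collected in Section 4.

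\section{Monotone-Invariant High-Dimensional Tests}
\subsection{The proposed test statistics}
Split the sample into $K=\lfloor n/m\rfloor$ blocks of size $m\ge2$, and discard the remainder. Within a block, each variable gives a vector $y\in\mathbb R^m$, of which we keep only a pattern.
\begin{itemize}
\item The signed-rank (SR) test keeps the signs of the $y_i$ and the ranks of the $|y_i|$.
\item The ordinal (OR) test keeps the signs of the $y_i$ and the ranks of the $y_i$.
\end{itemize}
In either case the patterns form a finite family of open cones $A$ that partition $\mathbb R^m$ up to a null set, and $-A$ is a pattern whenever $A$ is.

For $\s\in(0,\infty)^m$, let $P_\s$ be the law of independent $y_i\sim N(0,s_i^2)$, and define
\begin{align*}
B=\sum_{i=1}^m s_i^{-2},\qquad
\psi(A;\s)=B^{-1/2}E_\s\Big(\sum_{i=1}^m \frac{y_i}{s_i^2}\,\Big|\,y\in A\Big).
\end{align*}
This score is smooth in $\s$, depends only on the ratios $s_i/s_1$, and satisfies $\psi(-A;\s)=-\psi(A;\s)$. The ratios can be read from pattern frequencies, because
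\begin{align*}
q_i(\s):=P_\s(0<y_1/y_i<1)=\pi^{-1}\arctan(s_i/s_1),\qquad i=2,\ldots,m.
\end{align*}
To exclude extreme ratios, put $\chi(\s)=\min\{1,(m^2+1-\max_i|\log(s_i/s_1)|)_+\}$. For $\q\in(0,1/2)^{m-1}$, let $c_A(\q)=\chi(\s)\psi(A;\s)$ with $\s=(1,\tan\pi q_2,\ldots,\tan\pi q_m)$. For other $\q$, let $c_A(\q)=0$. Each $c_A$ is bounded and Lipschitz, with constants depending only on $m$.

The test has three steps.
\begin{itemize}
\item[(i)] In each block, with rows numbered $1,\ldots,m$, compute $\hat q_i=p^{-1}\sum_{j=1}^pI(0<X_{1j}/X_{ij}<1)$.
\item[(ii)] For block $b$, set $\V_b=(c_{A_1}(\hat\q),\ldots,c_{A_p}(\hat\q))^T$, where $A_j$ is the pattern of variable $j$.
\item[(iii)] For ${\bf e}\in\{-1,1\}^K$, put
\begin{align*}
T_n({\bf e})=\sum_{b<b'}e_be_{b'}\V_b^T\V_{b'},\qquad T_n=T_n(1,\ldots,1).
\end{align*}
Reject $H_0$ if $2^{-K}\#\{{\bf e}:T_n({\bf e})\ge T_n\}\le\alpha$.
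\end{itemize}
The omission of diagonal terms follows Chen and Qin (2010). By construction, SR is $\Fo$-invariant and OR is $\Fz$-invariant. Throughout, the $f_j$ belong to the group of the test being discussed, and $\alpha\in(0,1)$ is fixed.

\subsection{Asymptotic results}
The level requires neither ellipticity nor a limit.

\begin{thm}
Suppose that the $\Y_i$ are independent, have continuous marginals, and that each $\Y_i$ has the law of $-\Y_i$. Then both tests reject with probability at most $\alpha$, for all $n$, $p$ and $m$.
\end{thm}

For the power, fix any sequence $\epsilon_n\to0$ with $\epsilon_n\ge n^{-1/2}$. It may decrease arbitrarily slowly. We use three conditions.
\begin{itemize}
\item[(C1)] $\tr(\R^4)/\tr^2(\R^2)=O(\epsilon_n)$ and $\tr(\R^2)=O(p^2/n)$.
\item[(C2)] $s_1\cd s$, where $s$ has a law $Q$ on $(0,\infty)$; $E(s_1^{-2})\to E(s^{-2})<\infty$; and $E\log(1+s_1)=O(1)$.
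\item[(C3)] $\eta_n\to\eta\in(0,\infty)$ and $\|\bth\|_\infty=O(\epsilon_n)$.
\end{itemize}
The first part of (C1) is the first condition of Feng and Sun, with a rate attached. The second part forces $n=O(p)$, and in that range it follows from their third condition. Their restrictions $p^2=O(n^2\tr(\R^2))$ and $\log p=o(n)$ are not needed. If $\tr(\R^2)=o(n^2)$, boundedness of $\eta_n$ already gives $\|\bth\|_\infty\to0$.

\begin{thm}
There are block sizes $m_n\to\infty$, depending only on $(\epsilon_n)$, such that under (C1)--(C3) the powers of the two tests satisfy
\begin{align*}
\liminf_{n\to\infty}\beta_{SR}\ge\Phi\{-z_\alpha+E(s^{-2})\eta\},\qquad
\liminf_{n\to\infty}\beta_{OR}\ge\Phi(-z_\alpha+\kappa\eta).
\end{align*}
\end{thm}

The tests do not use $Q_n$ or $\R$. The proof lets $m_n$ grow slowly and gives no practical rule for choosing it. The next theorem shows that neither constant can be raised. Write $E_{\bth,f}$ for expectation when $f=(f_1,\ldots,f_p)$, and $f={\rm id}$ when no variable is transformed.

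\begin{thm}
Let $\Y_i=\bth+s_i{\bf Z}_i$, where ${\bf Z}_i\sim N({\bf0},\I_p)$ and $s_i\sim Q$ are all independent, and $E(s^{-2})<\infty$. Let $n,p\to\infty$, $\eta>0$ and $\delta^2=\eta n^{-1}\sqrt{2/p}$, so that $\eta_n=\eta$ on $\Theta=\{-\delta,\delta\}^p$. Every sequence of tests $\Psi_n$ with $\limsup E_{{\bf0},{\rm id}}\Psi_n\le\alpha$ satisfies
\begin{align}
\limsup\ 2^{-p}\sum_{\bth\in\Theta}\ \inf_{f\in\Fz^p}E_{\bth,f}\Psi_n&\le\Phi(-z_\alpha+\kappa\eta),\label{lb}\\
\limsup\ 2^{-p}\sum_{\bth\in\Theta}E_{\bth,{\rm id}}\Psi_n&\le\Phi\{-z_\alpha+E(s^{-2})\eta\}.\label{lb2}
\end{align}
This remains true if the tests are given $s_1,\ldots,s_n$.
\end{thm}

For an $\Fz$-invariant test the infimum in (\ref{lb}) has no effect, so the bound applies to untransformed elliptical data. Bound (\ref{lb2}) is essentially the Gaussian sequence bound (Ingster and Suslina 2003), and is included as the benchmark for SR.

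The model of Theorem 3 is (\ref{model}) with radius $s_i\|{\bf Z}_i\|/\sqrt p$. It satisfies (C1)--(C3) when $n=O(p)$ and $E\log(1+s)<\infty$. Hence Theorems 2 and 3 match for every limit law $Q$ allowed by (C2). We do not claim optimality at each individual $\R\neq\I_p$.

It remains to evaluate $\kappa$. Write $\Lambda(x)=\Gamma(x+1/2)/\Gamma(x)$.

\begin{thm}
Suppose that $E(s^{-2})<\infty$.
\begin{itemize}
\item[(i)] $(2/\pi)E(s^{-2})\le\kappa<E(s^{-2})$, with equality on the left if and only if $s$ is constant.
\item[(ii)] If $s=1$ with probability $L^{-3/2}$ and $s=L$ otherwise, then $\kappa/E(s^{-2})\to1$ and $\kappa/E^2(s^{-1})\to\infty$ as $L\to\infty$.
\item[(iii)] For the multivariate $t$ distribution with $\nu>0$ degrees of freedom, where $s^{-2}\sim\chi^2_\nu/\nu$,
\begin{align*}
\kappa=\frac{4}{\nu\sqrt\pi}\,\Lambda\Big(\frac\nu2\Big)\Lambda(b)\Lambda\Big(b+\frac{\nu+3}2\Big),\qquad
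b=\frac{\sqrt{\nu^2+8\nu+8}-\nu-2}{4}.
\end{align*}
\end{itemize}
\end{thm}

So SR is at least as efficient as SS, and strictly more efficient unless $s$ is constant. The relative efficiency of OR with respect to SS is at least $2/\pi$ and can be arbitrarily large.

\section{Numerical Comparison}
Table 1 evaluates the efficiencies for $t$ distributions, relative to PA. The entries come from the formulas, not from simulation. The last two rows are univariate benchmarks on the same scale: the marginal Fisher information $(\nu+1)/(\nu+3)$ and the efficacy of the sign test. The gaps between SR and the first of these, and between OR and the second, show the gain from ranking many variables that share a radius.

For the multivariate Cauchy distribution PA is not applicable. There $\kappa=0.674$ and $E^2(s^{-1})=0.637$, so even OR is more efficient than SS.

\begin{table}[ht]
\centering
\caption{Efficiency relative to PA under multivariate $t$ distributions.}
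\vspace{0.1cm}
\begin{tabular}{lccccc}\hline\hline
 & $\nu=3$ & $\nu=4$ & $\nu=5$ & $\nu=6$ & $\nu=\infty$\\ \hline
SS & 2.55 & 1.77 & 1.51 & 1.38 & 1.00\\
SR and INST & 3.00 & 2.00 & 1.67 & 1.50 & 1.00\\
OR & 1.97 & 1.30 & 1.08 & 0.97 & 0.64\\ \hline
Marginal information & 2.00 & 1.43 & 1.25 & 1.17 & 1.00\\
Marginal sign & 1.62 & 1.13 & 0.96 & 0.88 & 0.64\\ \hline\hline
\end{tabular}
\end{table}

\section{Appendix}
Let $\varphi_s$ be the $N(0,s^2)$ density and $\varphi=\varphi_1$. Let $g=E\varphi_s$ and $G$ be the density and distribution function of $Y=sZ$. Since $E(s^{-1})<\infty$, $g$ is continuous and positive.

We have $J(h)=\int(gh'^2+\tilde gh^2)$ with $\tilde g=E(s^{-2}\varphi_s)$. Both weights are bounded away from zero on compact sets. So $J^{1/2}$ is a Hilbert norm for which $h\mapsto h(0)$ is continuous. Therefore (\ref{kappa}) has a unique minimizer, and $\kappa>0$.

Put $D_sh(y)=yh(y)/s^2-h'(y)$. For fixed $s$, the operator $D_s$ maps the first-order Sobolev space of $N(0,s^2)$ bijectively onto the centered functions in $L^2(\varphi_s)$, and
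\begin{align}\label{iso}
E\{(D_sh(Y))^2\mid s\}=E\{h'(Y)^2+s^{-2}h(Y)^2\mid s\},\qquad
h(y)\varphi_s(y)=\int_y^\infty (D_sh)\varphi_s .
\end{align}
Indeed, $D_1$ sends the Hermite polynomial $He_{l-1}$, whose squared Sobolev norm is $l!$, to $He_l$. Both families are orthogonal bases of their spaces. Other values of $s$ follow by scaling.

\subsection{Proof of Theorem 1}
By invariance, $\V_b$ can be computed from the $\Y_i$ in block $b$. Negating that block preserves $\hat\q$ and sends every $A_j$ to $-A_j$, so it negates $\V_b$. The $\V_b$ are therefore independent and symmetric. Hence the randomization $p$-value in step (iii) is valid.

\subsection{Proof of Theorem 2}
By invariance we take $f={\rm id}$. Let $\kappa_*$ denote $E(s^{-2})$ for SR and $\kappa$ for OR. Define
\begin{align*}
\iota(\s)=\sum_AP_\s(A)\psi(A;\s)^2\in[0,1],\qquad I_m(Q)=E\{B\iota(\s)\},\quad \s\sim Q^m.
\end{align*}
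The first two lemmas compute the information in a long block. The last two give the power for a fixed block size.

\begin{lem}
If $E(s^{-2})<\infty$, then $\liminf_{m\to\infty}I_m(Q)/m\ge\kappa_*$.
\end{lem}

\noindent{\it Proof.} Let $(s_i,Y_i)$ be independent copies of $(s,Y)$. Let $S=\sum_{i\le m}Y_i/s_i^2$, and let $\mathcal G_m$ be generated by $\s$ and the pattern of $(Y_1,\ldots,Y_m)$. Then $I_m=E\{E(S\mid\mathcal G_m)^2\}$.

For SR we use the martingale argument of H\'ajek and \v Sid\'ak (1967). The signs are independent of the radii and absolute values, so
\begin{align*}
E(s^{-2})-I_m/m=E\{|Y_1|s_1^{-2}-E(|Y_1|s_1^{-2}\mid\mathcal G_m)\}^2 .
\end{align*}
The $\mathcal G_m$ increase. The rank of $|Y_1|$ divided by $m$ converges almost surely to $2G(|Y_1|)-1$, which determines $|Y_1|$. The right side thus tends to zero by martingale convergence.

For OR, work in the Hilbert space of square integrable $r(s,Y)$ with $E(r\mid s)=0$. Let $\mathcal V$ consist of those $r$ for which the $L^2$ distance from $m^{-1/2}\sum_{i\le m}r(s_i,Y_i)$ to $L^2(\mathcal G_m)$ tends to zero. This distance is $1$-Lipschitz in $r$, so $\mathcal V$ is a closed subspace. Write $Y/s^2=\ell+r$ with $\ell\in\mathcal V$ and $r\perp\mathcal V$. Correlating $S$ with the $\mathcal G_m$-measurable approximations to $m^{-1/2}\sum_i\ell(s_i,Y_i)$ and using the Cauchy--Schwarz inequality gives
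\begin{align}\label{proj}
\liminf I_m/m\ge E\ell^2 .
\end{align}

We now identify $\ell$. Put $H_s(y)=\int_y^\infty r(s,t)\varphi_s(t)dt$ and $\bar H=EH_s$. These are bounded continuous functions of $y$, for almost every $s$. For bounded $\beta$, the function $\beta(s)\sgn(Y)$ lies in $\mathcal V$. Hence $H_s(0)=0$ for almost every $s$.

Next, for $l\ge1$, consider the $U$-statistic with kernel $\beta(s_0)I(Y_0>\max_{1\le i\le l}Y_i)$. It is $\mathcal G_m$-measurable. Take its H\'ajek projection and subtract conditional expectations given $\s$. This shows that $\mathcal V$ contains the function
\begin{align*}
\beta(s)G(y)^l+lE\{\beta(s')G(Y')^{l-1}I(Y'>y)\},
\end{align*}
centered given $s$, where $(s',Y')$ is an independent copy of $(s,Y)$. Orthogonality to $r$ and Fubini's theorem give
\begin{align*}
E\Big\{\beta(s)\int G^{l-1}(H_sg-\bar H\varphi_s)\,dy\Big\}=0 .
\end{align*}
So, for almost every $s$, the integral vanishes for all $l\ge1$. Since $G$ is a homeomorphism onto $(0,1)$, the Weierstrass theorem yields $H_sg=\bar H\varphi_s$.

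Thus $k=H_s/\varphi_s=\bar H/g$ does not depend on $s$, and $k(0)=0$. By (\ref{iso}), $r=D_sk$. As $Y/s^2=D_s1$, we obtain $\ell=D_s(1-k)$ and $E\ell^2=J(1-k)\ge\kappa$. Now apply (\ref{proj}). \hfill$\Box$

\medskip
For $\s\sim Q_n^m$, define
\begin{align*}
a=E\{\chi(\s)\iota(\s)\sqrt B\},\qquad v=E\{\chi(\s)^2\iota(\s)\}.
\end{align*}

\begin{lem}
Under (C2), for any $m=m_n\to\infty$, we have $a\to\infty$ and $\liminf a^2/(mv)\ge\kappa_*$.
\end{lem}

\noindent{\it Proof.} Let $w=E(s^{-2})$. By (C2), $s_1^{-2}$ is uniformly integrable, so $B/m\to w$ in $L^1$. Also $P(\chi\ne1)\le mP(|\log s_1|>m^2/2)=O(1/m)$. Hence
\begin{align*}
a/\sqrt m=\sqrt w\,E\iota+o(1),\qquad v=E\iota+o(1),\qquad I_m(Q_n)/m=wE\iota+o(1).
\end{align*}
The pattern of a block determines the patterns of disjoint sub-blocks, so $I_m(Q_n)\ge\lfloor m/l\rfloor I_l(Q_n)$. For fixed $l$, continuity of $\iota$ and uniform integrability give $I_l(Q_n)\to I_l(Q)$. Lemma 1 then implies $\liminf wE\iota\ge\kappa_*>0$, and both claims follow. \hfill$\Box$

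\medskip
In the next two lemmas $m$ is fixed, and $C$ denotes constants depending only on $m$. Put $N^2=\tr(\R^2)$, $\lambda=\lambda_{\max}(\R)$ and ${\bm\zeta}_i=\sqrt p\,\R^{1/2}{\bf u}_i$. Note that $1\le\lambda\le N$ and $p\le N^2\le p^2$.

\begin{lem}
Let $\xi_j=\phi_j(\zeta_{1j},\ldots,\zeta_{mj})$, where $|\phi_j|\le2$ and $E\xi_j=0$. Then:
\begin{itemize}
\item[(a)] $|E\xi_j\xi_k|\le|R_{jk}|\max_lE\xi_l^2+C/p$. If all $\phi_j$ are even, $|R_{jk}|$ can be replaced by $R_{jk}^2$.
\item[(b)] $E(\x^T\bxi)^2\le\lambda\sum_jx_j^2E\xi_j^2+C\|\x\|^2$ for every $\x\in\mathbb R^p$.
\item[(c)] $E(\bxi^T\bxi')^4\le CN^4$ for any independent vector $\bxi'$ of the same form.
\end{itemize}
\end{lem}

\noindent{\it Proof.} Diaconis and Freedman (1987) show that, for $k\le p-4$, the first $k$ coordinates of $\sqrt p\,{\bf u}_i$ are within $2(k+3)/(p-k-3)$ of $N({\bf0},\I_k)$ in total variation. Any four coordinates of ${\bm\zeta}_i$ depend on a four-dimensional projection of ${\bf u}_i$. So replacing the ${\bm\zeta}_i$ by $N({\bf0},\R)$ vectors and recentering changes each moment of order at most four by at most $C/p$.

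By the Cauchy--Schwarz inequality, (c) follows from
\begin{align}\label{four}
\sum_{j_1,\ldots,j_4}(E\xi_{j_1}\xi_{j_2}\xi_{j_3}\xi_{j_4})^2\le CN^4 .
\end{align}
The errors $C/p$ are absorbed in (a), (b) and (\ref{four}), the last because $p^2\le N^4$. We may therefore assume normality.

Let $\phi_j^{(l)}$ be the Hermite component of degree $l$. Then $E\xi_j\xi_k=\sum_{l\ge1}R_{jk}^l\langle\phi_j^{(l)},\phi_k^{(l)}\rangle$. This gives (a), since even functions have no component of degree one. It also gives (b), since Schur's inequality bounds the operator norm of $(R_{jk}^l)$ by $\lambda$.

For (\ref{four}), call $(j,k)$ strong if $|R_{jk}|>1/4$; this includes $j=k$. There are at most $16N^2$ strong pairs. For each of them, with $\tilde\bxi$ an independent copy of $\bxi$,
\begin{align*}
\sum_{j_3,j_4}(E\xi_j\xi_k\xi_{j_3}\xi_{j_4})^2=E\{\xi_j\xi_k\tilde\xi_j\tilde\xi_k(\bxi^T\tilde\bxi)^2\}\le C\|E\bxi\bxi^T\|_F^2\le CN^2 .
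\end{align*}
Quadruples containing a strong pair thus contribute at most $CN^4$.

For any other quadruple, regard the moment as a function $M(\rho)$ of the six correlations $\rho\in[-1/4,1/4]^6$, indexed by the edges on four vertices. On this cube the correlation matrix has eigenvalues at least $1/4$. Differentiating the normal density shows that the derivatives of $M$ up to order six are bounded by $C$. For an edge set $F$, let $\rho_F$ equal $\rho$ on $F$ and zero elsewhere. Then
\begin{align*}
M(\rho)=\sum_FM_F,\qquad M_F=\sum_{F'\subset F}(-1)^{|F\setminus F'|}M(\rho_{F'}),\qquad |M_F|\le C\prod_{e\in F}|\rho_e| .
\end{align*}
If $F$ leaves a vertex isolated, then $M_F=0$ by independence and centering. Otherwise $F$ contains a perfect matching or a star with three edges. After squaring and summing over quadruples, the matchings contribute at most $CN^4$. The stars contribute at most $C\sum_j\{(\R^2)_{jj}\}^3\le C\lambda^2N^2\le CN^4$, because $(\R^2)_{jj}\le\lambda$. \hfill$\Box$

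\begin{lem}
Fix $m$. Let $\mathcal P_n(m)$ be the set of $(p,\R,Q_n,\bth)$ for which
\begin{gather*}
E(s_1^{-2})\le m,\qquad nN^2\le mp^2,\qquad m^{-1}\le\eta_n\le m,\\
\tr(\R^4)/N^4+\|\bth\|_\infty\le m\epsilon_n,\qquad a\ge m^{-1}.
\end{gather*}
Then
\begin{align*}
\liminf_{n\to\infty}\ \inf_{\mathcal P_n(m)}\Big\{P({\rm reject})-\Phi\Big(-z_\alpha+\frac{a^2}{mv}\eta_n\Big)\Big\}\ge0 .
\end{align*}
\end{lem}

\noindent{\it Proof.} It suffices to treat subsequences of parameters along which $a$, $v$ and $\eta_n$ converge. We write $a,v,\eta$ also for the limits. They are positive, since $v\ge a^2/EB$. The constraints imply
\begin{align*}
p\to\infty,\qquad\lambda=o(N),\qquad N^2/p^2=O(1/n),\qquad\|\bth\|^2\asymp N/n .
\end{align*}
Steps 1--3 concern a single block.

{\it Step 1: pattern probabilities.} Let $P_t(A)$ be the conditional probability, given $\s$, that $(t+s_i\zeta_{i1})_{i\le m}\in A$. The density of $\zeta_{i1}$ is proportional to $(1-z^2/p)_+^{(p-3)/2}$. By dominated convergence, it and its derivative converge in $L^1$ to $\varphi$ and $\varphi'$. Let $\omega_p\to0$ be the sum of these two distances. A translation by $t/s_i$ increases them by at most $C|t|\sqrt B$. Differentiating the product density, we find $|\partial_tP_t(A)|\le C\sqrt B$ and
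\begin{align}\label{cell}
|P_t(A)-P_\s(A)|+|B^{-1/2}\partial_tP_t(A)-\psi(A;\s)P_\s(A)|\le C(\omega_p+|t|\sqrt B).
\end{align}

{\it Step 2: recovery of the radii.} Let $\q=\q(\s)$, and let $\hat\q^0$ be computed from the $\Y_i-\bth$. Its indicators are even functions of $(\zeta_{1j},\ldots,\zeta_{mj})$. Their conditional means are within $C/p$ of $q_i$, by the Diaconis--Freedman bound. Lemma 3(a) gives $E(\|\hat\q^0-\q\|^2\mid\s)\le CN^2/p^2$.

Adding $\theta_j$ to both $y_1$ and $y_i$ changes $I(0<y_1/y_i<1)$ only if one of them changes sign. This has conditional probability at most $C\sqrt B|\theta_j|$. The average of these bounds over $j$ is at most $C\tau$, where $\tau=\sqrt{B/p}\,\|\bth\|$. By Lemma 3(b),
\begin{align*}
E(\|\hat\q-\hat\q^0\|^2\mid\s)\le C(\tau^2+\lambda\tau/p+1/p)\le C(\tau^2+N^2/p^2).
\end{align*}
Since $E\tau^2=O(1/n)$, the bounded variables $d_A=c_A(\hat\q)-c_A(\q)$ satisfy
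\begin{align}\label{dA}
Ed_A^2+Ed_A^4=O(1/n).
\end{align}

{\it Step 3: decomposition of the block score.} Put $\xi_j^A=I(A_j=A)-P_{\theta_j}(A)$ and $b_j^A=P_{\theta_j}(A)-P_0(A)$. Symmetry gives $\sum_Ac_A(\hat\q)P_0(A)=0$. Hence $\V=\W+\bD$ with $\bD=\bD_1+\bD_2$, where
\begin{align*}
\W=\sum_Ac_A(\q)\bxi^A,\qquad\bD_1=\sum_Ad_A\bxi^A,\qquad\bD_2=\sum_Ac_A(\hat\q){\bf b}^A .
\end{align*}
Conditionally on the radii, Lemma 3 applies to each $\bxi^A$ and to a constant multiple of $\W$. By (\ref{cell}), $E\max_jE(W_j^2\mid\s)\le v+o(1)$. So $E\W={\bf0}$, and $\bG=E\W\W^T$ satisfies
\begin{align}\label{W}
\|\bG\|_F\le(v+o(1))N,\qquad\|\bG\|_{\rm op}=o(N),\qquad E(\W_1^T\W_2)^4\le CN^4 .
\end{align}

For a unit vector $\x$, (\ref{dA}) and Lemma 3(b) give $|E(d_A\x^T\bxi^A)|^2=O(\lambda/n)$. Thus $\|E\bD_1\|=o(\|\bth\|)$. With primes denoting an independent block, (\ref{dA}) and Lemma 3(c) give
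\begin{align*}
\|Ed_A^2\bxi^A(\bxi^A)^T\|_F^2=E\big[d_A^2d_A'^2\{(\bxi^A)^T\bxi'^A\}^2\big]\le CN^2Ed_A^4=o(N^2).
\end{align*}
Moreover $\bD_1\bD_1^T\preceq C\sum_Ad_A^2\bxi^A(\bxi^A)^T$, so $\|E\bD_1\bD_1^T\|_F=o(N)$.

Next, $\|{\bf b}^A\|\le C\sqrt B\|\bth\|$. Hence $E\|\bD_2\|^2=O(N/n)$ and $E\|d_A{\bf b}^A\|=o(\|\bth\|)$. Integrating (\ref{cell}) in $t$ gives $E\sum_Ac_A(\q)b_j^A=(a+o(1))\theta_j$, uniformly in $j$. Altogether,
\begin{align}\label{mu}
\bmu:=E\V=E\bD,\qquad\|\bmu-a\bth\|=o(\|\bth\|),\qquad\|E\bD\bD^T\|_F=o(N).
\end{align}

{\it Step 4: limit laws.} Let $\sigma_n=KN/\sqrt2$, and expand
\begin{align*}
T_n=\binom K2\|\bmu\|^2+(K-1)\sum_b\bmu^T(\V_b-\bmu)+\sum_{b<b'}(\V_b-\bmu)^T(\V_{b'}-\bmu).
\end{align*}
The first term divided by $\sigma_n$ tends to $a^2\eta/m$. By (\ref{W}) and (\ref{mu}), the second has variance at most $K^3\,O(N/n)\,o(N)=o(\sigma_n^2)$.

For independent random vectors, $E(\x^T\x')^2\le\|E\x\x^T\|_F\|E\x'\x'^T\|_F$. So the third term differs from $\sum_{b<b'}\W_b^T\W_{b'}$ by $o(\sigma_n)$ in $L^2$. In the same way, for independent uniform signs ${\bf e}$, $T_n({\bf e})$ differs from $\sum_{b<b'}e_be_{b'}\W_b^T\W_{b'}$ by $o(\sigma_n)$ in $L^2$.

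Pass to a subsequence on which $\|\bG\|_F/N\to\gamma\in[0,v]$. If $\gamma=0$, then $T_n/\sigma_n\to a^2\eta/m>0$ and $T_n({\bf e})/\sigma_n\to0$ in probability. The power then tends to one.

If $\gamma>0$, we use Theorem 1 of Hall (1984). For independent identically distributed $x_b$ and a symmetric kernel $H=H_K$ with $E\{H(x_1,x_2)\mid x_1\}=0$, it states that $\sum_{b<b'}H(x_b,x_{b'})$ is asymptotically $N(0,K^2EH^2/2)$ provided that
\begin{align*}
E\big[E\{H(x_1,x_3)H(x_2,x_3)\mid x_1,x_2\}^2\big]+K^{-1}EH^4=o\{(EH^2)^2\}.
\end{align*}
For $H=\W_1^T\W_2$ we have $EH^2=\tr(\bG^2)$, and the first term is $\tr(\bG^4)$. The condition holds by (\ref{W}). Thus $T_n/\sigma_n\cd N(a^2\eta/m,\gamma^2)$.

The condition also holds for $H=(te_1e_2+t'e_1'e_2')\W_1^T\W_2$, where ${\bf e}'$ is an independent copy of ${\bf e}$ and $(t,t')\neq(0,0)$. So $(T_n({\bf e}),T_n({\bf e}'))/\sigma_n\cd N({\bf0},\gamma^2\I_2)$. It follows, as in Hoeffding (1952), that the randomization distribution function at $x\sigma_n$ has mean tending to $\Phi(x/\gamma)$ and variance tending to zero. The power therefore tends to $\Phi\{-z_\alpha+a^2\eta/(m\gamma)\}$. Since $\gamma\le v$, the lemma follows. \hfill$\Box$

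\medskip
To finish the proof of Theorem 2, choose $n_2<n_3<\cdots$ with $n_m\ge2m$ such that, for both tests, the infimum in Lemma 4 is at least $-1/m$ whenever $n\ge n_m$. Set $m_n=m$ for $n_m\le n<n_{m+1}$. This choice depends only on $(\epsilon_n)$. By Lemma 2, a parameter sequence satisfying (C1)--(C3) lies in $\mathcal P_n(m_n)$ for all large $n$. Its power is then at least $\Phi\{-z_\alpha+a^2\eta_n/(m_nv)\}-1/m_n$, and Lemma 2 gives the stated limits.

\subsection{Proof of Theorem 3}
The idea is to hide part of each shift by a change of scale. Fix a bounded Lipschitz $h$ with $h(0)=1$. Constants $C$ now depend only on $h$.

For small $|t|$, the map $x\mapsto x+t\{1-h(x)\}$ belongs to $\Fz$. Let $f^t$ be its inverse. Given $s$, the density of $f^t(t+sZ)$ with respect to $N(0,s^2)$ is
\begin{align*}
\ell_{t,s}(x)=\{1-th'(x)\}\exp\Big\{\frac{txh(x)}{s^2}-\frac{t^2h(x)^2}{2s^2}\Big\}.
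\end{align*}
Draw $\bth$ uniformly from $\Theta$ and set $f_j=f^{\theta_j}$. With the radii observed, the likelihood ratio of this mixture against $(\bth,f)=({\bf0},{\rm id})$ is $\prod_{j=1}^pL_j$, where
\begin{align*}
L_j=\frac12\prod_{i=1}^n\ell_{\delta,s_i}(X_{ij})+\frac12\prod_{i=1}^n\ell_{-\delta,s_i}(X_{ij}).
\end{align*}
We find its limit law under the null.

Take the radii from one infinite sequence. Put $w_i=1+s_i^{-2}$ and $S_i=D_{s_i}h(X_{i1})$. By (\ref{iso}) and the strong law, almost surely
\begin{align*}
\sum_{i\le n}w_i=O(n),\qquad\max_{i\le n}w_i=o(n),\qquad n^{-1}\sum_{i\le n}E(S_i^2\mid s_i)\to J(h).
\end{align*}
In particular $\sum_{i\le n} w_i^2=o(n^2)$. Condition on such a sequence. The $L_j$ are then independent and identically distributed, with mean one.

The $S_i$ are independent and centered, with $ES_i^4\le Cw_i^2$. Hence $n^{-1/2}\sum S_i\cd N(0,J(h))$ and $n^{-1}\sum S_i^2\to J(h)$ in probability. Consequently
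\begin{align*}
U_n:=n^{-1}\sum_{i<k}S_iS_k\cd J(h)(Z^2-1)/2 .
\end{align*}
Direct calculation gives $EU_n^2\to J(h)^2/2$, the second moment of the limit. So $U_n^2$ is uniformly integrable.

Since $n\delta^2\to0$, we have $\delta^2\max_iw_i\to0$. For $|t|\le\delta$ and large $n$, $|\partial_t^2\ell_{t,s_i}(s_iz)|\le Cw_ie^{C|z|}$. Therefore
\begin{align*}
\ell_{\pm\delta,s_i}(X_{i1})=1\pm\delta S_i+r_i^\pm,\qquad Er_i^\pm=0,\qquad E(r_i^\pm)^2\le C\delta^4w_i^2 .
\end{align*}
Expand the product over $i$ in the centered variables $\pm\delta S_i+r_i^\pm$. Products over different index sets are orthogonal. The result is $1\pm\delta\sum S_i+n\delta^2U_n$ plus a remainder whose second moment is at most
\begin{align*}
C\delta^4\sum_iw_i^2+C\delta^6\sum_iw_i^2\sum_kw_k+\sum_{l\ge3}\frac{(C\delta^2\sum_iw_i)^l}{l!}=o(n^2\delta^4).
\end{align*}
The linear terms cancel in $L_1$. Thus $\sqrt p\,(L_1-1)-\sqrt2\,\eta U_n\to0$ in $L^2$.

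Let $\sigma=\eta J(h)$. The variables $p(L_1-1)^2$ are uniformly integrable with mean tending to $\sigma^2$, so Lindeberg's condition holds. Hence $\sum_j(L_j-1)\cd N(0,\sigma^2)$, while $\sum_j(L_j-1)^2\to\sigma^2$ and $\max_j|L_j-1|\to0$ in probability. It follows that
\begin{align*}
\sum_j\log L_j\cd N(-\sigma^2/2,\sigma^2).
\end{align*}
This holds for almost every sequence of radii, and so it also holds unconditionally. By the Neyman--Pearson lemma and Le Cam's third lemma, the power against the mixture has upper limit at most $\Phi\{-z_\alpha+\eta J(h)\}$.

Taking $h\equiv1$ gives $f^t={\rm id}$ and proves (\ref{lb2}). For (\ref{lb}), it remains to show that bounded Lipschitz functions approach the minimum in (\ref{kappa}). Start from the minimizer, clip it to $[0,1]$, and replace it on each half-line by its running minimum from the origin. Neither operation increases $|h|$ or $|h'|$. For the resulting $h$, put $h_M(y)=1+\int_0^yh'I(|h'|\le M)$. Then $h_M$ is Lipschitz, $h\le h_M\le1$, and $h_M\to h$ pointwise. Dominated convergence gives $J(h_M)\to\kappa$.

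\subsection{Proof of Theorem 4}
Let $h$ be the minimizer in (\ref{kappa}).

(i) Suppose that $k$ lies in the Sobolev space of $N(0,1)$ and $k(0)=1$. By (\ref{iso}), $E\{D_1k(Z)\sgn(Z)\}=2\varphi(0)=\sqrt{2/\pi}$. The Cauchy--Schwarz inequality gives $E\{k'(Z)^2+k(Z)^2\}\ge2/\pi$. Equality holds exactly for the nonconstant continuous function $k_0$ defined by $D_1k_0=\sqrt{2/\pi}\,\sgn$.

Applying this to $k(z)=h(sz)$ proves the left inequality, and $k_0(\cdot/s)$ attains it when $s$ is constant. Conversely, equality forces $h=k_0(\cdot/s)$ for almost every $s$. Two different values of $s$ would make $k_0$ invariant under a nontrivial dilation. By continuity at zero it would then be constant, a contradiction.

For the right inequality, take a nonzero smooth $k\ge0$ with compact support and $k(0)=0$. Then $J(1-tk)=E(s^{-2})-2tE\{s^{-2}k(Y)\}+t^2J(k)<E(s^{-2})$ for small $t>0$.

(ii) Here $E(s^{-2})\sim L^{-3/2}$, $E(s^{-1})\sim L^{-1}$, and $g\ge c/L$ on $[-L,L]$ for some $c>0$. From $J(h)\le E(s^{-2})$ we get $\int_{-L}^Lh'^2=O(L^{-1/2})$. So $h\to1$ uniformly on compact sets. Hence $\kappa\ge L^{-3/2}Eh(Z)^2\ge(1-o(1))L^{-3/2}$, which gives both limits.

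(iii) By uniqueness, $h$ is even. It satisfies $\int(gh'k'+\tilde ghk)=\kappa k(0)$ for every smooth compactly supported $k$. Integration by parts gives
\begin{align*}
(gh')'=\tilde gh\quad\text{on }(0,\infty),\qquad\kappa=-2g(0)h'(0+).
\end{align*}
Now $g$ is the $t_\nu$ density, $g(0)=\Lambda(\nu/2)/\sqrt{\nu\pi}$, and $\tilde g(y)=-g'(y)/y=(\nu+1)g(y)/(\nu+y^2)$. In the variable $x=y/\sqrt\nu$, the equation becomes
\begin{align*}
(1+x^2)h_{xx}-(\nu+1)xh_x-(\nu+1)h=0 .
\end{align*}
This is a hypergeometric equation in $-x^2$. With $b$ as in the theorem and $a=-b-\nu/2-1$, its solutions with value one at zero are
\begin{align*}
{}_2F_1(a,b;\tfrac12;-x^2)-c\,x\,{}_2F_1(a+\tfrac12,b+\tfrac12;\tfrac32;-x^2),\qquad c\in\mathbb R .
\end{align*}
For $b>a$, the standard expansion at infinity gives
\begin{align*}
x^{2a}\,{}_2F_1(a,b;d;-x^2)\to\frac{\Gamma(d)\Gamma(b-a)}{\Gamma(b)\Gamma(d-a)} .
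\end{align*}
Both terms of the solution therefore grow like $x^{-2a}$. Since $-2a>\nu+2$, that growth would make $J(h)$ infinite. The leading coefficients must cancel, which gives $c=2\Lambda(b)\Lambda(1/2-a)$. Finally, $\kappa=2g(0)c/\sqrt\nu$ and $1/2-a=b+(\nu+3)/2$, and the formula follows.

\begin{thebibliography}{99}

\bibitem{br} \textsc{Bickel, P. J. and Ritov, Y.} (1997). Local asymptotic normality of ranks and covariates in transformation models. In {\it Festschrift for Lucien Le Cam}, 43--54. New York: Springer.

\bibitem{cq} \textsc{Chen, S. X. and Qin, Y.-L.} (2010). A two-sample test for high-dimensional data with applications to gene-set testing. {\it Annals of Statistics}, {\bf 38}, 808--835.

\bibitem{cft} \textsc{Chen, X., Fan, Y. and Tsyrennikov, V.} (2006). Efficient estimation of semiparametric multivariate copula models. {\it Journal of the American Statistical Association}, {\bf 101}, 1228--1240.

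\bibitem{df} \textsc{Diaconis, P. and Freedman, D.} (1987). A dozen de Finetti-style results in search of a theory. {\it Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, {\bf 23}, 397--423.

\bibitem{ffk} \textsc{Fang, H.-B., Fang, K.-T. and Kotz, S.} (2002). The meta-elliptical distributions with given marginals. {\it Journal of Multivariate Analysis}, {\bf 82}, 1--16.

\bibitem{f15} \textsc{Feng, L.} (2015). Optimal sign test for high dimensional location parameters. arXiv:1506.08467.

\bibitem{f26} \textsc{Feng, L.} (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.

\bibitem{flm} \textsc{Feng, L., Liu, B. and Ma, Y.} (2021). An inverse norm sign test of location parameter for high-dimensional data. {\it Journal of Business and Economic Statistics}, {\bf 39}, 807--815.

\bibitem{fs} \textsc{Feng, L. and Sun, F.} (2016). Spatial-sign based high-dimensional location test. {\it Electronic Journal of Statistics}, {\bf 10}, 2420--2434. arXiv:1506.08312.

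\bibitem{hs} \textsc{H\'ajek, J. and \v Sid\'ak, Z.} (1967). {\it Theory of Rank Tests}. New York: Academic Press.

\bibitem{hall} \textsc{Hall, P.} (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. {\it Journal of Multivariate Analysis}, {\bf 14}, 1--16.

\bibitem{hvw} \textsc{Hallin, M., Vermandele, C. and Werker, B. J. M.} (2008). Semiparametrically efficient inference based on signs and ranks for median-restricted models. {\it Journal of the Royal Statistical Society, Series B}, {\bf 70}, 389--412.

\bibitem{hw} \textsc{Hallin, M. and Werker, B. J. M.} (2003). Semi-parametric efficiency, distribution-freeness and invariance. {\it Bernoulli}, {\bf 9}, 137--165.

\bibitem{hoe} \textsc{Hoeffding, W.} (1952). The large-sample power of tests based on permutations of observations. {\it Annals of Mathematical Statistics}, {\bf 23}, 169--192.

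\bibitem{is} \textsc{Ingster, Yu. I. and Suslina, I. A.} (2003). {\it Nonparametric Goodness-of-Fit Testing under Gaussian Models}. New York: Springer.

\bibitem{kw} \textsc{Klaassen, C. A. J. and Wellner, J. A.} (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. {\it Bernoulli}, {\bf 3}, 55--77.

\bibitem{oltx} \textsc{Ouyang, Y., Liu, J., Tong, T. and Xu, W.} (2022). A rank-based high-dimensional test for equality of mean vectors. {\it Computational Statistics and Data Analysis}, {\bf 173}, 107495.

\bibitem{pa} \textsc{Park, J. and Ayyala, D. N.} (2013). A test for the mean vector in large dimension and small samples. {\it Journal of Statistical Planning and Inference}, {\bf 143}, 929--943.

\bibitem{zf} \textsc{Zhang, Y. and Feng, L.} (2024). Adaptive rank-based tests for high dimensional mean problems. arXiv:2401.00255.

\end{thebibliography}
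\end{document}
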